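# Exact rates for the grid approximation of multivariate extreme-value copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection estimator of a $p$-variate extreme-value copula searches over spectral measures on the regular grid of mesh $1/m$ in the unit simplex. We ask how well this grid represents a given copula, and hence how large $m$ has to be. For a nonzero Lipschitz spectral density, the $L^2$-distance from the Pickands dependence function to the grid model is of exact order $m^{-5/2}$ in every dimension $p\ge3$, against $m^{-2}$ in dimension two. The exponent is set by the gaps between Farey fractions, and further smoothness does not improve it. For the logistic model, the exact order is found for every parameter value, with changes of regime at $2/5$ and $2/3$. The worst case over all extreme-value copulas is $m^{-3/2}$, which settles a problem of Gudendorf and Segers. In the smooth case, the grid estimator based on $n$ observations is asymptotically equivalent to the ideal projection if and only if $m/n^{1/5}\to\infty$. The sufficient condition known so far was $m/n^{1/2}\to\infty$.

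## 1. Introduction

Extreme-value copulas describe the dependence between the components of a max-stable random vector. From dimension three on, a natural way to ensure that a nonparametric estimate is such a copula is to fit its spectral measure, which must then be discretized. This paper determines the cost of that discretization.

Let $\Delta=\{v\in[0,1]^p: v_1+\dots+v_p=1\}$. A *spectral measure* is a finite Borel measure $H$ on $\Delta$ with $\int v_j\,H(dv)=1$ for all $j$. Its *tail dependence function* is
$$
\ell(w)=\int_\Delta f_w(v)\,H(dv),\qquad f_w(v)=\max_j w_jv_j,\qquad w\in[0,\infty)^p,
$$
and its copula is $u\mapsto\exp\{-\ell(-\log u_1,\dots,-\log u_p)\}$. The restriction $A$ of $\ell$ to $\Delta$ is the *Pickands dependence function*. We write $\mathcal A$ for the class of all such functions, and $\mathcal A_m$ for those whose spectral measure is carried by the grid
$$
\mathcal V_{p,m}=\Delta\cap m^{-1}\mathbb Z^p .
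$$

Extending the bivariate method of Fils-Villetard et al. (2008), Gudendorf and Segers (2012) estimate $A$ by projecting a pilot estimator onto $\mathcal A_m$ in $L^2(\Delta)$. This is a quadratic program whose number of variables is of order $m^{p-1}$, so one would like to keep $m$ small. The quantity that decides how small it can be is
$$
d_{m,q}(A)=\min_{B\in\mathcal A_m}\|A-B\|_q,\qquad d_m(A)=d_{m,2}(A).
$$

Earlier bounds concern the worst case. Fils-Villetard et al. (2008) proved $d_m(A)=O(m^{-3/2})$ for $p=2$. Gudendorf and Segers (2012) proved $d_{m,\infty}(A)\le p^2/m$, which led them to require $m/n^{1/2}\to\infty$ at sample size $n$. They left open whether the exponent $3/2$ holds for all $p$. Further denseness results are given in Fougères et al. (2013). Because of the computational cost of the grid, Marcon et al. (2017) replaced it by Bernstein polynomials, although their estimate need not belong to $\mathcal A$ when $p\ge3$.

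In Section 2 we confirm the worst-case exponent $3/2$. Our main question is a different one: what is the order of $d_m(A)$ for a fixed copula of the kind used in applications? We know of no previous result on this in dimension $p\ge3$. Since the members of $\mathcal A_m$ are piecewise linear, one might expect $m^{-2}$. In Section 3 we show that for smooth spectral densities the answer is $m^{-5/2}$, for an arithmetic reason. The upper bound uses Poisson summation and small denominators, as in the study of lattice points in polyhedra (Hardy and Littlewood, 1922; Brandolini et al., 1997). Here, however, the weights must be nonnegative and satisfy the moment constraints, and the lower bound must hold for every choice of weights.

Section 4 treats the logistic model, where the vertices of the simplex produce two further regimes. In Section 5 the rates are turned into necessary and sufficient conditions on $m$. The proofs are collected in the Appendix.

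We use the following notation. The hyperplane $\Gamma=\{v\in\mathbb R^p:\sum_jv_j=1\}$ carries the Lebesgue measure $dv$ obtained by eliminating any one coordinate, and $\|\cdot\|_q$ is the norm of $L^q(\Delta)$. The maximum norm of a vector is $|v|$, the unit vectors are $e_1,\dots,e_p$, and $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. The relations $\lesssim$ and $\asymp$ are asserted for large $m$. Their constants depend only on $p$, on $q$ and, where a fixed $A$ is under discussion, on $A$.

## 2. Rounding to the grid

We move mass to the grid by the systematic sampling scheme of Madow (1949). For $v\in\Gamma$, put $s_0=0$ and $s_j=m(v_1+\dots+v_j)$. With $\xi$ uniform on $[0,1)$, define the random point $R(v)$ by
$$
R_j(v)=\frac{\lfloor s_j+\xi\rfloor-\lfloor s_{j-1}+\xi\rfloor}{m}.
$$
Then $\mathrm E\,R(v)=v$ and $|R(v)-v|<1/m$, and $R(v)\in\mathcal V_{p,m}$ if $v\in\Delta$. To *round* a measure is to move its mass at each $v$ according to the law of $R(v)$. Write $\mathsf Rf(v)=\mathrm E f(R(v))$.

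Rounding inflates second moments, which we offset by a version of the correction of Sheppard (1898). With $\tau_j=(e_{j+1}-e_j)/m$ and $e_{p+1}=e_1$, let
$$
\mathsf Tg(v)=g(v)-\frac1{24}\sum_{j=1}^p\{g(v+\tau_j)-2g(v)+g(v-\tau_j)\}.
$$
The error operators without and with the correction are
$$
\mathsf D_0=\mathsf R-\mathsf I,\qquad \mathsf D_1=\mathsf T\mathsf R-\mathsf I .
$$
Both commute with translations by the lattice $\{k/m:k\in\mathbb Z^p,\ \sum_jk_j=0\}$. Periodicity will refer to this lattice.

**Lemma 1.** *Let $H$ be a spectral measure with $H\ge h\,dv$, where $h\ge0$ vanishes outside $\Delta$. Let $g$ be a measurable function on $\Gamma$ such that*
$$
0\le g\le h,\qquad |g(v')-g(v)|\le h(v)/p\quad\text{whenever }|v'-v|\le1/m. \tag{2.1}
$$
*Then rounding $H+(\mathsf Tg-g)\,dv$ gives a spectral measure on $\mathcal V_{p,m}$, whose tail dependence function $\ell_m$ satisfies*
$$
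\ell_m(w)-\ell(w)=\int\mathsf D_0f_w\,(dH-g\,dv)+\int g\,\mathsf D_1f_w\,dv. \tag{2.2}
$$
*Moreover, $\mathsf D_1Q$ is periodic with mean zero for every quadratic polynomial $Q$.*

Lower bounds come from regions that the grid misses. At an interior grid point, $v_2/v_1$ is a fraction with denominator at most $m$. Such a fraction either equals $a/b$ or differs from it by at least $1/(bm)$.

**Lemma 2.** *Let $U$ be an open subset of the interior of $\Delta$ containing a point with $v_2/v_1=a/b$, where $a,b$ are positive integers. If $H\ge\eta\,dv$ on*
$$
G_m=\{v\in U:0<v_2/v_1-a/b<1/(bm)\},
$$
*then $d_{m,q}(A)\ge c\,\eta\,m^{-2-1/q}$ for $1\le q\le\infty$ and $m\ge m_0$. The constants $c>0$ and $m_0$ depend only on $p,q,U,a,b$.*

These two lemmas lead to the worst-case rate.

**Proposition 1.** *For $p\ge2$ and $1\le q\le\infty$, we have $\sup_{A\in\mathcal A}d_{m,q}(A)\asymp m^{-1-1/q}$.*

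The case $q=2$ answers the question raised after Lemma 2 in Gudendorf and Segers (2012).

## 3. Smooth spectral densities

**Assumption 1.**

- **(H1)** On some nonempty open subset of $\Delta$, the measure $H$ dominates a positive multiple of $dv$.
- **(H2)** Apart from possible atoms at $e_1,\dots,e_p$, the measure $H$ has a density $h$ that is Lipschitz on $\Delta$.

Condition (H2) implies (H1) unless $A\equiv1$. It covers polynomial densities and finite mixtures of Dirichlet densities with parameters in $\{1\}\cup[2,\infty)$. It also covers the nondegenerate Hüsler–Reiss model. There, $h$ is a Gaussian density in the variables $\log(v_j/v_1)$ divided by a monomial (Engelke et al., 2015), so $h$ and its gradient tend to zero at the boundary.

For $M\ge1$, define
$$
\Psi_M(\theta)=\sum_{b=1}^\infty\frac1{b^2}\min\Bigl(1,\frac1{M\langle b\theta\rangle}\Bigr).
$$
This function has peaks of width about $1/M$ at the fractions with small denominators.

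**Theorem 1.** *Let $p\ge3$ and $1<q\le\infty$. Under (H1), $d_{m,q}(A)\gtrsim m^{-2-1/q}$. Under (H2), there exist $A_m\in\mathcal A_m$ such that*
$$
|A_m(w)-A(w)|\lesssim m^{-2}\sum_{i,j:\,w_i>w_j}\Psi_m(w_j/w_i) \tag{3.1}
$$
*uniformly over $w\in\Delta$ with distinct positive coordinates, and $\|A_m-A\|_q\lesssim m^{-2-1/q}$. In particular, if (H2) holds and $A\not\equiv1$, then*
$$
d_m(A)\asymp m^{-5/2},\qquad d_{m,\infty}(A)\asymp m^{-2}.
$$

For $p=2$, the members of $\mathcal A_m$ are linear splines with equidistant knots, and the $L^2$-rate under the same conditions is the familiar $m^{-2}$. A third coordinate helps because $v_2/v_1$ then takes on the order of $m^2$ values. Further coordinates do not help, because the gaps $G_m$ remain. They remain even if all the grids $\mathcal V_{p,1},\dots,\mathcal V_{p,m}$ are pooled.

The error is very unevenly distributed. Since $\sum_bb^{-4/3}\langle b\theta\rangle^{-2/3}$ is integrable on $(0,1)$, the series $\sum_bb^{-2}/\langle b\theta\rangle$ converges almost everywhere. By (3.1), therefore, $A_m(w)-A(w)=O(m^{-3})$ for almost every $w$.

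The Lipschitz bound on $h$ cannot be replaced by a bound on $h$ alone.

**Proposition 2.** *Let $p=3$. For every large $m$ there is a spectral measure, consisting of atoms at the vertices and a density bounded by $1$, for which $d_m(A)\ge c\,m^{-7/3}$. Here $c>0$ is an absolute constant.*

## 4. Logistic model

The logistic or Gumbel copula with parameter $\alpha\in(0,1)$ is given by $\ell(w)=(\sum_jw_j^\beta)^{1/\beta}$, where $\beta=1/\alpha$. Its spectral measure has no mass on the boundary of $\Delta$, and its density is (Coles and Tawn, 1991)
$$
h(v)=\prod_{j=1}^{p-1}(j\beta-1)\;\prod_{j=1}^pv_j^{-\beta-1}\;\Bigl(\sum_{j=1}^pv_j^{-\beta}\Bigr)^{1/\beta-p}. \tag{4.1}
$$
This density may be unbounded, so (H2) fails in general.

**Theorem 2.** *For the logistic model in any dimension $p\ge3$,*
$$
d_m(A)\asymp
\begin{cases}
m^{-5/2}, & 0<\alpha\le2/5,\\
m^{-5/4-1/(2\alpha)}, & 2/5<\alpha<2/3,\\
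m^{-2}(\log m)^{1/2}, & \alpha=2/3,\\
m^{-1/2-1/\alpha}, & 2/3<\alpha<1.
\end{cases}
$$

The proof locates the source of each regime. Under strong dependence it is the gaps $G_m$. Under weak dependence it is the mass at distance about $1/m$ from a vertex. In between, it is the mass at distance about $m^{-1/2}$ from a vertex. Up to that distance from $e_p$, a hyperplane $v_1/v_p=\text{const}$ can run between two consecutive grid layers $v_1=k/m$ without crossing either.

## 5. Projection estimator

Let $\hat A_n$ be a pilot estimator such that
$$
n^{1/2}(\hat A_n-A)\rightsquigarrow\zeta\quad\text{in }L^2(\Delta), \tag{5.1}
$$
where $\zeta$ is centred Gaussian and the arrow denotes weak convergence. Theorem 1 in Gudendorf and Segers (2012) gives conditions under which the rank-based Pickands and CFG estimators have this property.

Write $\Pi(\cdot\,|\,\mathcal K)$ for the $L^2$-projection onto a closed convex set $\mathcal K$. The ideal estimator is $\hat A^{\rm pr}=\Pi(\hat A_n|\mathcal A)$, and the one computed in practice is $\hat A^{\rm pr}_m=\Pi(\hat A_n|\mathcal A_m)$. The tangent cone $\mathcal T$ is the closure of $\{\lambda(B-A):\lambda\ge0,\ B\in\mathcal A\}$. The next result adapts the tangent cone argument of Fils-Villetard et al. (2008) so that only the approximation error at the true $A$ enters, and adds a converse.

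**Theorem 3.** *Assume (5.1) and let $m=m_n\to\infty$. The following are equivalent:*

- *(a) $n^{1/2}d_m(A)\to0$;*
- *(b) $n^{1/2}\|\hat A^{\rm pr}_m-\hat A^{\rm pr}\|_2\to0$ in probability;*
- *(c) $n^{1/2}(\hat A^{\rm pr}_m-A)\rightsquigarrow\Pi(\zeta|\mathcal T)$ in $L^2(\Delta)$.*

For $p\ge3$, Theorems 1 and 2 show that these statements hold if and only if $m/m_n^*\to\infty$, with $m_n^*$ as follows.

| Model | $m_n^*$ |
|---|---|
| (H2) with $A\not\equiv1$, for instance Hüsler–Reiss | $n^{1/5}$ |
| Logistic, $0<\alpha\le2/5$ | $n^{1/5}$ |
| Logistic, $2/5<\alpha<2/3$ | $n^{2\alpha/(5\alpha+2)}$ |
| Logistic, $\alpha=2/3$ | $(n\log n)^{1/4}$ |
| Logistic, $2/3<\alpha<1$ | $n^{\alpha/(\alpha+2)}$ |

By Proposition 1, $m/n^{1/3}\to\infty$ suffices for every $A$. The last row shows that no smaller exponent does. For a smooth trivariate model, the number of variables in the quadratic program need only grow faster than $n^{2/5}$, whereas the earlier condition required it to grow faster than $n$.

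Uniform accuracy demands a finer grid. Under (H1), $\|\hat A_m^{\rm pr}-A\|_\infty\gtrsim m^{-2}$ whatever the data. If (H2) holds too, and $m$ grows faster than $n^{1/5}$ but more slowly than $n^{1/4}$, the estimator thus has the ideal limit in $L^2$ without being uniformly root-$n$ consistent.

We do not know whether $m^{5/2}d_m(A)$ converges under (H2), nor the exact worst-case order for bounded densities.

## Appendix A. Proofs

Write $\ell_A$ for the tail dependence function that extends $A$. By homogeneity and polar coordinates,
$$
\|A-B\|_q\asymp\|\ell_A-\ell_B\|_{L^q([0,1]^p)},
$$
with constants depending only on $p$ and $q$. We may therefore let $w$ range over the unit cube.

### A.1. Proof of Lemma 1

By (2.1), $|\mathsf Tg-g|\le h/12$, so $H+(\mathsf Tg-g)\,dv$ is a nonnegative measure on $\Delta$. The operator $\mathsf T$ is symmetric. The integral of a function $f$ against the rounded measure is thus
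$$
\int\mathsf Rf\,(dH-g\,dv)+\int g\,\mathsf T\mathsf Rf\,dv.
$$
Taking $f=f_w$ gives (2.2). Since $\mathsf R$ and $\mathsf T$ fix affine functions, the moment constraints are preserved.

Let $Q_2$ be the homogeneous quadratic part of $Q$, and let $\xi_j$ be the fractional part of $s_j+\xi$. Then
$$
R(v)-v=\sum_{j=1}^p(\xi_j-\tfrac12)\tau_j,\qquad \mathsf D_0Q(v)=\mathrm E\,Q_2(R(v)-v).
$$
In particular, $\mathsf D_0Q$ is periodic. If $v$ is uniform on a period, then $\xi_1,\dots,\xi_p$ are independent and uniform, so the mean of $\mathsf D_0Q$ is $\frac1{12}\sum_jQ_2(\tau_j)$. Finally, $\mathsf T$ preserves the mean of a periodic function, and
$$
\mathsf D_1Q=\mathsf T\mathsf D_0Q+(\mathsf TQ-Q)=\mathsf T\mathsf D_0Q-\tfrac1{12}\sum_jQ_2(\tau_j). \qquad\square
$$

### A.2. Proof of Lemma 2

Let $M_A$ be the image of $dt\,H(dv)$ on $(0,\infty)\times\Delta$ under the map $(t,v)\mapsto z=(t/v_1,\dots,t/v_p)\in(0,\infty]^p$. This is the usual exponent measure, on the exponential scale, and
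$$
\ell_A(w)=\int\Bigl\{1-\prod_j\mathbf 1(z_j>w_j)\Bigr\}M_A(dz). \tag{A.1}
$$
For $v$ in the interior of $\Delta$, the map is a diffeomorphism onto $(0,\infty)^p$, and $v$ is recovered as $v_j(z)=z_j^{-1}/\sum_lz_l^{-1}$.

By (A.1), the mass $M_A((w,w+\varepsilon])$ is an alternating sum of the values of $\ell_A$ at the $2^p$ corners of the box. Fix $\varepsilon\in(0,\infty)^p$ and $W\subset(0,1]^p$. Suppose that, for every $w$ in a set $W'$ of positive volume, the box $[w,w+\varepsilon]$ lies in $W$ and contains no $z$ with $v(z)\in\mathcal V_{p,m}$. These boxes are $M_B$-null for every $B\in\mathcal A_m$, so the triangle inequality gives
$$
\|\ell_A-\ell_B\|_{L^q(W)}\ge2^{-p}\operatorname{vol}(W')^{1/q}\inf_{w\in W'}M_A((w,w+\varepsilon]). \tag{A.2}
$$

Choose a closed cube $W\subset(0,1)^p$, centred at a point with $z_1/z_2=a/b$, such that $v(z)\in U$ on $W$. Let $W'$ consist of those points of the concentric cube of half the size for which
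$$
\frac1{3bm}\le\frac{w_1}{w_2}-\frac ab\le\frac2{3bm}.
$$
Its volume is of order $1/m$. Take $\varepsilon=c\,(1/m,1/m,1,\dots,1)$ with $c$ small. As $z_1/z_2=v_2(z)/v_1(z)$, each box lies in $W$ and is mapped into $G_m$, which contains no grid point. The $M_A$-mass of each box is at least a constant times $\eta m^{-2}$. Now apply (A.2). $\square$

### A.3. Proof of Proposition 1

We first introduce notation that is also needed for Theorems 1 and 2. Fix $w\in(0,1]^p$ with distinct coordinates. A *pair* $(i,j)$ is always ordered so that $w_i>w_j$, and we put $\theta_{ij}=w_j/w_i$.

Let $K=p+12$. Call the index $j$ *active* at $v\in\Gamma$ if $w_jy_j=f_w(y)$ for some $y\in\mathbb R^p$ with $|y-v|\le K/m$. Let $S_{ij}$ be the set where $i$ and $j$ are both active, and $Z$ the set where at least three indices are active. Then
$$
|v_i-\theta_{ij}v_j|\le2K/m\qquad\text{on }S_{ij}. \tag{A.3}
$$

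For $\mathsf D\in\{\mathsf D_0,\mathsf D_1\}$, we can write $\mathsf Df(v)=\int f\,d\lambda_v$. The signed measures $\lambda_v$ have bounded total variation, are carried by $\{y\in\Gamma:|y-v|\le2/m\}$, and annihilate affine functions. The function $f_w$ is $1$-Lipschitz, and it is linear on this set if only one index is active. Hence
$$
|\mathsf Df_w|\lesssim m^{-1}\sum_{(i,j)}\mathbf 1_{S_{ij}}. \tag{A.4}
$$

*1. Upper bound.* Fix $v\in\Delta$ and an index $a$ with $v_a\ge1/p$. If $v\in S_{ij}$, then $|w_iv_i-w_jv_j|\le2K/m$ and, because $i$ is active, $w_a\lesssim v_i+1/m$.

If $a\in\{i,j\}$, the first inequality confines $w_a$ to an interval of length $O(1/m)$, given the other coordinates. Otherwise it confines $w_i$ to an interval of length $O(1/(mv_i+1))$, while $w_a$ ranges over an interval of length $O(v_i+1/m)$. In both cases $\{w:v\in S_{ij}\}$ has volume $O(1/m)$. By (A.4),
$$
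\sup_{v\in\Delta}\|w\mapsto\mathsf D_0f_w(v)\|_{L^q([0,1]^p)}\lesssim m^{-1-1/q}. \tag{A.5}
$$
The bound follows from Lemma 1 with $g=0$ and Minkowski's inequality.

*2. Lower bound.* In Lemma 2, take $a=b=1$ and let $U$ be the interior of $\Delta$. Then $G_m$ has volume $O(1/m)$, so $cm\mathbf 1_{G_m}\,dv$ has mass at most $1$ for a small constant $c$. Atoms at the vertices complete it to a spectral measure, to which the lemma applies with $\eta=cm$. $\square$

### A.4. Proof of Theorem 1

The lower bound is immediate from Lemma 2. For the upper bound we need two preliminary results.

The first concerns volumes. By (A.3), any two or three active coordinates are determined to within $O(1/m)$ by their sum. They are also determined to within $O(1/m)$ by the one among them with the smallest $w_j$. Using the former fact if a given index $a$ is among them, and the latter otherwise, we obtain the following.

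**(V)** *Parametrize $\Gamma$ by the coordinates other than $v_a$, and consider the set where $k\in\{2,3\}$ given indices are active. Among these indices there are $k-1$, different from $a$, whose coordinates lie in intervals of length $O(1/m)$ once the remaining parameters are fixed.*

The second result captures the cancellation in the last integral of (2.2).

**Lemma 3.** *Let $p\ge3$, and let $g$ be a bounded measurable function on $\Gamma$ vanishing outside $\Delta$. Let $\omega$ be measurable, with $|g(y)-g(v)|\le\omega(v)$ whenever $|y-v|\le(p+6)/m$. Put*
$$
X_{ij}=\int_{S_{ij}}(|g|+\omega)\,dv,\qquad Y_{ij}=\int_{S_{ij}}(\omega+|g|\mathbf 1_Z)\,dv.
$$
*Then, with $V_{ij}=Y_{ij}$ and a constant depending only on $p$,*
$$
\Bigl|\int g\,\mathsf D_1f_w\,dv\Bigr|\lesssim\frac1m\sum_{(i,j)}\Bigl\{Y_{ij}+\sum_{b\ge1}\frac1{b^2}\min\Bigl(X_{ij},\frac{V_{ij}}{\langle b\theta_{ij}\rangle}\Bigr)\Bigr\}.
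$$
*If the restriction of $g$ to $\Delta$ is $L$-Lipschitz and bounded by $L$, the same holds with $V_{ij}=Lm^{-2}$.*

*Proof.* We first reduce to a single pair and then sum over the lattice.

*1. Reduction to one pair.* Define
$$
\kappa_{ij}(y)=(y_i-\theta_{ij}y_j)_+,\qquad N_{ij}=\{v\in\Gamma:|v_i-\theta_{ij}v_j|\le6/m\},
$$
and let $\Omega_{ij}$ be the convex set $\{y:w_ly_l\le w_jy_j\text{ for all }l\ne i,j\}$. The function $\mathsf D_1\kappa_{ij}$ vanishes outside $N_{ij}$.

Let $v\in N_{ij}$ and $|y-v|\le(p+6)/m$. Replacing $y_i$ by $\theta_{ij}y_j$ gives a point within $K/m$ of $v$ at which the terms $i$ and $j$ of $f_w$ are equal. Consequently,
$$
\begin{aligned}
y\in\Omega_{ij}&\implies i\text{ and }j\text{ are active at }v,\\
y\notin\Omega_{ij}&\implies\text{some }l\ne i,j\text{ is active at }v.
\end{aligned} \tag{A.6}
$$

We claim that
$$
\mathsf D_1f_w=\sum_{(i,j)}w_i\mathbf 1_{\Omega_{ij}}\mathsf D_1\kappa_{ij}\qquad\text{outside }Z.
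$$
By (A.6), the term $(i,j)$ vanishes unless $i$ and $j$ are active. If just one index is active, both sides are therefore zero. If exactly $i$ and $j$ are active at $v$, then $f_w(y)=w_jy_j+w_i\kappa_{ij}(y)$ on the support of $\lambda_v$. By (A.6), either $v\notin N_{ij}$ or $v\in\Omega_{ij}$, and the claim follows.

On $Z$, both sides are $O(1/m)$, which contributes $O(m^{-1}\sum Y_{ij})$ to the integral. It remains to bound $\int G\,\mathsf D_1\kappa_{ij}\,dv$, where $G=g\mathbf 1_{\Omega_{ij}}$. For $v$ and $y\in\Gamma$ as above, (A.6) gives
$$
|G(y)|\le\{(|g|+\omega)\mathbf 1_{S_{ij}}\}(v),\qquad|G(y)-G(v)|\le\{(\omega+|g|\mathbf 1_Z)\mathbf 1_{S_{ij}}\}(v). \tag{A.7}
$$

*2. Summation.* The properties of $\mathsf D_1$ used below do not depend on the order of the coordinates. We may thus take $(i,j)=(1,2)$ and drop the subscripts. Points of $\Gamma$ will be written by their first $p-1$ coordinates, which include $v_1$ and $v_2$ because $p\ge3$.

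For $z\in[0,1)^{p-1}$, let $\nu_z$ be the image of $\lambda_{z/m}$ under $y\mapsto m(y_1-\theta y_2)$. It is carried by $[-5,5]$ and annihilates affine functions. The functions $P_z(s)=\int(s+t)_+\,\nu_z(dt)$ are therefore uniformly bounded and vanish outside $[-5,5]$. By translation,
$$
\int G\,\mathsf D_1\kappa\,dv=m^{-p}\sum_{k\in\mathbb Z^{p-1}}\int_{[0,1)^{p-1}}P_z(k_1-\theta k_2)\,G\Bigl(\frac{k+z}m\Bigr)dz. \tag{A.8}
$$

Put $\nu=\int\nu_z\,dz$ and $P=\int P_z\,dz$. By Lemma 1, $\nu$ annihilates quadratic polynomials, whence
$$
\int P(s)\,ds=\tfrac12\int(5+t)^2\,\nu(dt)=0.
$$
As $P''$ is a measure of bounded total variation, the Fourier transform of $P$ satisfies $|\hat P(b)|\lesssim b^{-2}$. Poisson summation yields
$$
\sum_{k_1\in\mathbb Z}P(k_1-\theta k_2)=\sum_{b\ne0}\hat P(b)\exp(-2\pi\mathrm ib\theta k_2).
$$

For $k'=(k_2,\dots,k_{p-1})$, let $x_{k'}=(\theta k_2,k')/m$, and let $x^+_{k'}$ be the corresponding point with $k_2+1$ in place of $k_2$. If $|k_1-\theta k_2|\le5$, then $v=(k+z)/m$ lies in $N$, and both $x_{k'}$ and $x^+_{k'}$ are within $(p+6)/m$ of $v$. By (A.7), we may replace $G(v)$ by $G(x_{k'})$ in (A.8) at a total cost of $O(Y/m)$. Thus
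$$
\int G\,\mathsf D_1\kappa\,dv=\frac1m\sum_{b\ne0}\hat P(b)\,\Sigma_b+O(Y/m),\qquad\Sigma_b=m^{1-p}\sum_{k'}G(x_{k'})\exp(-2\pi\mathrm ib\theta k_2).
$$

Integrating (A.7) over the cells with $k_1=\lfloor\theta k_2\rfloor$ gives $|\Sigma_b|\le X$. Together with summation by parts in $k_2$, it also gives
$$
4\langle b\theta\rangle\,|\Sigma_b|\le m^{1-p}\sum_{k'}|G(x^+_{k'})-G(x_{k'})|\le2Y.
$$
This proves the first assertion.

In the Lipschitz case, we bound the middle expression directly. For fixed $k_3,\dots,k_{p-1}$, the points $x_{k'}$ lie on a line. Since $\Delta\cap\Omega$ is convex, $G$ has variation $O(L)$ along that line. Only $O(m^{p-3})$ of these lines meet $\Delta$, so the expression is $O(Lm^{-2})$. $\square$

We now prove the upper bound in Theorem 1. Let $L>0$ bound both $h$ and its Lipschitz constant on $\Delta$, and extend $h$ by zero to $\Gamma$. Put
$$
\rho(v)=\min_jv_j,\qquad\chi(t)=\min\{1,(t-1)_+\},\qquad g=\chi(m\rho/K_0)\,(h-K_0L/m)_+,
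$$
with $K_0=2p+1$. Suppose $|v'-v|\le1/m$ and that $g(v)$ or $g(v')$ is nonzero. Then both points lie in $\Delta$ and $h(v)\ge(K_0-1)L/m$, so
$$
|g(v')-g(v)|\le h(v)/K_0+L/m\le h(v)/p.
$$
Lemma 1 applies. Rounding leaves the vertices in place, so (2.2) becomes
$$
\ell_m(w)-\ell(w)=\int h\,\mathsf D_1f_w\,dv+\int(h-g)(\mathsf D_0-\mathsf D_1)f_w\,dv. \tag{A.9}
$$

Let $\Lambda=\{v\in\Gamma:|\rho(v)|\le2K_0/m\}$. A constant multiple of $m^{-1}\mathbf 1_\Delta+\mathbf 1_\Lambda$ dominates $h-g$, and can also serve as $\omega$ when Lemma 3 is applied to $h$. By (V), the parts of $S_{ij}$ and $Z$ in the bounded set $\Delta\cup\Lambda$ have volumes $O(m^{-1})$ and $O(m^{-2})$, respectively.

On $S_{ij}\cap\Lambda$, some coordinate $v_l$ is $O(1/m)$. The part with $l\ne i,j$ has volume $O(m^{-2})$, as we see by eliminating $v_j$. If $l\in\{i,j\}$, then both $v_i$ and $\theta_{ij}v_j$ are $O(1/m)$ by (A.3), and we eliminate a third coordinate. Altogether,
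$$
m^{-2}+\operatorname{vol}(S_{ij}\cap\Lambda)\lesssim\frac1m\min\Bigl(1,\frac1{m\theta_{ij}}\Bigr)\le\frac1m\Psi_m(\theta_{ij}).
$$

Apply (A.4) to the second integral in (A.9). Apply Lemma 3 to the first, with
$$
X_{ij}\lesssim m^{-1},\qquad Y_{ij}\lesssim m^{-1}\Psi_m(\theta_{ij}),\qquad V_{ij}=Lm^{-2}.
$$
We obtain $|\ell_m(w)-\ell(w)|\lesssim m^{-2}\sum_{(i,j)}\Psi_m(\theta_{ij})$, which contains (3.1).

For $q>1$, the $L^q(0,1)$-norm of $\min\{1,1/(m\langle b\theta\rangle)\}$ does not depend on $b$ and is $O(m^{-1/q})$. Minkowski's inequality and the substitution $w_j=\theta w_i$ complete the proof. $\square$

### A.5. Proof of Proposition 2

We construct a test function that is nonpositive on the grid but exceeds $1/2$ on a set of area bounded away from zero. We use that a quadratic polynomial in $(y_1,y_2)$ is a sum of quadratic polynomials in $y_1$, $y_2$ and $y_1-y_2$. This degeneracy is familiar from multilinear oscillatory integrals (Christ et al., 2005).

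Use the coordinates $y=(\log(v_3/v_1),\log(v_3/v_2))$, and divide $[0,1]^2$ into equal squares of side of order $m^{-1/3}$. If the constant in the side length is small enough, then on each square $I$ the function $F=2\pi mv_1+\pi$ is within $1/2$ of its quadratic Taylor polynomial at the centre. Write this polynomial as
$$
\vartheta_1(y_1)+\vartheta_2(y_2)+\vartheta_3(y_1-y_2),
$$
where the $\vartheta_j$ have coefficients $O(m)$. On $I$, put
$$
u=\chi_I\cdot(\cos\vartheta_1+\cos\vartheta_2+\cos\vartheta_3-2).
$$
Here $\chi_I\ge0$ is a rescaled copy of a fixed smooth function, supported in the interior of $I$ and equal to $1$ on the concentric square of half the size. Set $u=0$ elsewhere on $\Delta$.

Three angles whose sum is $\pi$ modulo $2\pi$ have cosines adding up to at most $3/2$. Since $F\equiv\pi$ on the grid, it follows that $u\le0$ there.

As $|\partial F/\partial y_1|\asymp m$, the function $F$ is within $1/4$ of $2\pi\mathbb Z$ on a fixed proportion of the smaller square. We are free to add constants $t_1$, $t_2$ and $-t_1-t_2$ to the three phases. Choose $t_1,t_2$ independently and uniformly in $[0,2\pi]$. At each of the points just described, there is a fixed positive probability that $\vartheta_1$ and $\vartheta_2$ are both within $1/8$ of $2\pi\mathbb Z$. In that case $\vartheta_3$ is within $1$ of $2\pi\mathbb Z$, and
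$$
u\ge2\cos(1/8)+\cos1-2>1/2.
$$
For a suitable choice of the constants in each square, the area of $\{u>1/2\}$ is therefore bounded away from zero. Let $H_A$ be $\mathbf 1(u>1/2)\,dv$, completed by atoms at the vertices.

Fix a smooth function $\psi$ with integral $1$ and support in $[1/6,1/3]$. Then $\phi(z)=\psi(z_3)u(v(z))$ has compact support in $(0,1)^3$. Each cosine depends on only two of $z_1,z_2,z_3$. In $\partial_1\partial_2\partial_3\phi$, at most two derivatives thus fall on a cosine, each costing $O(m)$, and the others cost $O(m^{1/3})$ each. Hence $|\partial_1\partial_2\partial_3\phi|\lesssim m^{7/3}$.

For $B\in\mathcal A_m$ with spectral measure $H_B$, formula (A.1) and Fubini's theorem give
$$
1\lesssim\int v_3u\,d(H_A-H_B)=\int\phi\,d(M_A-M_B)=-\int(\ell_A-\ell_B)\,\partial_1\partial_2\partial_3\phi\,dw\lesssim m^{7/3}\|A-B\|_2,
$$
with absolute constants. $\square$

### A.6. Proof of Theorem 2

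Put $\gamma=\min(5/2,\ 5/4+\beta/2,\ 1/2+\beta)$. We must show that $d_m(A)\asymp m^{-\gamma}$, with an extra factor $(\log m)^{1/2}$ if $\beta=3/2$. The first three steps give the upper bound, and the fourth gives the lower bound.

*1. Decomposition.* Let $\rho$ and $\chi$ be as in A.4. For $r>0$, put
$$
U_r=\{v\in\Delta:r/2\le\rho(v)\le5r\},\qquad\varphi_r(t)=r^{-1}(1+t/r)^{-2}.
$$
The function $\varphi_r$ is a probability density on $(0,\infty)$. By (4.1), $h\asymp\rho^{p\beta-1}\prod_jv_j^{-\beta-1}$. Since $\beta>1$,
$$
h(v)\lesssim r^{\beta-1}\prod_{l\ne a}\varphi_r(v_l)\qquad\text{if }v\in U_r\text{ and }v_a=\max_lv_l. \tag{A.10}
$$
In particular, $H(U_r)\lesssim r^{\beta-1}$. Formula (4.1) also shows that
$$
|h(v')/h(v)-1|\lesssim|v'-v|/\rho(v)\qquad\text{if }|v'-v|\le\rho(v)/2. \tag{A.11}
$$

By (A.11), $g=h\,\chi(m\rho/K_0)$ satisfies (2.1) for a sufficiently large constant $K_0\ge8K$. The mass of $H-g\,dv$ is at most $H(\rho\le2K_0/m)\lesssim m^{1-\beta}$. By (A.5), the first term in (2.2) thus has $L^2$-norm $O(m^{-1/2-\beta})$.

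Let $r$ range over the numbers $2^kK_0/m\le1$, $k\ge0$. The second term in (2.2) equals $\sum_rJ_r(w)$, where
$$
J_r(w)=\int g_r\,\mathsf D_1f_w\,dv,\qquad g_r=h\,\{\chi(\rho/r)-\chi(\rho/(2r))\}.
$$

*2. Estimate at one scale.* Apply Lemma 3 to $g_r$. By (A.11), we can take $\omega\lesssim(rm)^{-1}h\mathbf 1_{U_r}$. By (A.3), $S_{ij}$ meets $U_r$ only if $\theta_{ij}\ge r/4$.

Suppose $v\in U_r$ has largest coordinate $v_a$. If $l$ is active at $v$, then $w_a\lesssim v_l$, and so $\varphi_r(v_l)\lesssim\varphi_r(w_a)\le1/r$. Integrating (A.10) with the help of (V), we find that both $X_{ij}$ and $rm\,Y_{ij}$ are at most a constant times
$$
m^{-1}r^{\beta-1}\,\mathbf 1(\theta_{ij}\ge r/4)\sum_a\varphi_r(w_a).
$$
As $\Psi_M\ge1/M$, the lemma gives
$$
|J_r(w)|\lesssim m^{-2}r^{\beta-2}\sum_a\sum_{(i,j)}(1+w_a/r)^{-2}\,\mathbf 1(\theta_{ij}\ge r/4)\,\Psi_{rm}(\theta_{ij}). \tag{A.12}
$$

To bound the $L^2$-norm of a summand, it suffices by Minkowski's inequality to replace $\Psi_{rm}$ by
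$$
\psi_b(\theta)=\min\{1,1/(rm\langle b\theta\rangle)\}
$$
and to obtain a bound that is uniform in $b$. The integral of $\psi_b^2$ over a period, which has length $1/b$, is $O(1/(brm))$.

Substitute $w_j=\theta w_i$. If $a\ne j$, the squared norm is $O(r\cdot(rm)^{-1})=O(1/m)$. If $a=j$, integration over $w_i$ bounds it by a constant times
$$
\int_{r/4}^1(r/\theta)^2\,\psi_b(\theta)^2\,d\theta.
$$
On the part where $\theta\le1/(2b)$, we have $\langle b\theta\rangle\ge r/4$, which gives $O(r\min\{1,(r^2m)^{-2}\})$. The periods centred at $k/b$, $k\ge1$, contribute at most a constant times
$$
\frac1{brm}\sum_{k\ge\max(1,\,rb/6)}\Bigl(\frac{rb}k\Bigr)^2\lesssim\frac1m.
$$
Consequently,
$$
\|J_r\|_{L^2([0,1]^p)}\lesssim m^{-5/2}r^{\beta-2}+m^{-2}r^{\beta-3/2}\min\{1,(r^2m)^{-1}\}. \tag{A.13}
$$

*3. Sum over scales.* The first terms in (A.13) add up to $O(m^{-1/2-\beta})$, $O(m^{-5/2}\log m)$ or $O(m^{-5/2})$, according as $\beta<2$, $\beta=2$ or $\beta>2$. The second terms add up to $O(m^{-1/2-\beta})$ if $\beta<3/2$, to $O(m^{-5/4-\beta/2})$ if $3/2<\beta<7/2$, and to $O(m^{-3}\log m)$ if $\beta\ge7/2$. Each of these bounds is $O(m^{-\gamma})$ in its range.

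If $\beta=3/2$, we sum (A.12) before taking norms:
$$
\sum_r|J_r(w)|\lesssim m^{-2}\sum_a\sum_rr^{-1/2}(1+w_a/r)^{-2}\lesssim m^{-2}\sum_a(w_a+1/m)^{-1/2}.
$$
The right-hand side has $L^2$-norm $O(m^{-2}(\log m)^{1/2})$.

*4. Lower bound.* Condition (H1) holds, so $d_m(A)\gtrsim m^{-5/2}$. For the other regimes, let $r$ now range over the powers of $1/4$ in $[K_1/m,\,m^{-1/2}]$, where $K_1$ is a large constant. The sets
$$
W_r=[1/4,1]^{p-1}\times[r,3r]
$$
are disjoint. On $W_r$, the density of $M_A$ is $|\partial_1\cdots\partial_p\ell|\asymp r^{\beta-1}$. On the same set, the function
$$
v_1(z)=\frac{z_p/z_1}{1+z_p\sum_{l<p}1/z_l}
$$
satisfies
$$
\partial_pv_1\asymp1,\qquad|\partial_1v_1|\lesssim r,\qquad|\partial_lv_1|\lesssim r^2\le1/m\quad(1<l<p).
$$

If $K_1$ is large enough, the set
$$
W_r'=\{w\in[1/4,1/2]^{p-1}\times[r,2r]:\langle mv_1(w)\rangle\ge1/4\}
$$
therefore has volume of order $r$. Take $\varepsilon=c\,(1/(rm),1,\dots,1,1/m)$ with $c$ small. For $w\in W_r'$, the box $[w,w+\varepsilon]$ lies in $W_r$, and $mv_1$ varies by less than $1/4$ on it. So $mv_1$ takes no integer value on the box, whose $M_A$-mass is of order $r^{\beta-2}m^{-2}$.

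Applying (A.2) on each $W_r$ and adding the squares, we get
$$
d_m(A)^2\gtrsim m^{-4}\sum_rr^{2\beta-3}.
$$
The right-hand side is of order $m^{-1-2\beta}$, $m^{-4}\log m$ or $m^{-5/2-\beta}$, according as $\beta<3/2$, $\beta=3/2$ or $\beta>3/2$. $\square$

### A.7. Proof of Theorem 3

Let $\mathcal K_n\subset\mathcal T$ be closed convex sets such that
$$
\operatorname{dist}(t,\mathcal K_n)\to0\qquad\text{for every }t\in\mathcal T. \tag{A.14}
$$
For $z\in L^2(\Delta)$, the point $\Pi(z|\mathcal K_n)$ belongs to the convex set $\mathcal T$, so
$$
\|\Pi(z|\mathcal K_n)-\Pi(z|\mathcal T)\|_2^2\le\operatorname{dist}(z,\mathcal K_n)^2-\operatorname{dist}(z,\mathcal T)^2\to0.
$$
Projections are $1$-Lipschitz, so the left-hand side still tends to zero if $z$ is replaced by a convergent sequence $z_n$. Put $\zeta_n=n^{1/2}(\hat A_n-A)$. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) gives
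$$
\Pi(\zeta_n|\mathcal K_n)=\Pi(\zeta_n|\mathcal T)+o_{\rm P}(1)\rightsquigarrow\Pi(\zeta|\mathcal T). \tag{A.15}
$$

By convexity, (A.14) always holds for $\mathcal K_n=n^{1/2}(\mathcal A-A)$. The left-hand side of (A.15) is then $n^{1/2}(\hat A^{\rm pr}-A)$. Hence (b) implies (c).

Assume (a), and take $\mathcal K_n=n^{1/2}(\mathcal A_m-A)$. Given $\lambda\ge0$ and $B\in\mathcal A$, let $A_m$ and $B_m$ be the projections of $A$ and $B$ onto $\mathcal A_m$. For $n\ge\lambda^2$, the set $\mathcal K_n$ contains
$$
(n^{1/2}-\lambda)(A_m-A)+\lambda(B_m-A),
$$
which tends to $\lambda(B-A)$ by (a) and Proposition 1. So (A.14) holds for this choice too. Comparing the two instances of (A.15) yields (b).

Finally, suppose that $n^{1/2}d_m(A)\ge c>0$ along a subsequence. Along it, $n^{1/2}(\hat A_m^{\rm pr}-A)$ never lies in the open ball of radius $c$ about zero. Since $\zeta$ is centred Gaussian, however,
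$$
\mathrm P(\|\Pi(\zeta|\mathcal T)\|_2<c)\ge\mathrm P(\|\zeta\|_2<c)>0.
$$
By the portmanteau theorem, (c) fails. Thus (c) implies (a). $\square$
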